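# Sharp dimension thresholds for the restricted likelihood ratio test of a pathway effect with an estimated Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a gene pathway on a continuous outcome is often modelled by a Gaussian process with a Gaussian kernel. Kim et al. (2013) test for this effect by referring the restricted likelihood ratio to a 50:50 mixture of $\chi^2_0$ and $\chi^2_1$. The kernel scale, however, is estimated and disappears under the null hypothesis. We determine when the mixture is correct if the likelihood is maximized over the whole parameter space. We assume Gaussian errors and a fixed number of covariates, including an intercept. The expression vectors are assumed to have i.i.d. standardized principal components with all moments finite, and a covariance matrix $\Gamma$ with no dominant eigenvalue.

With $n$ subjects and effective dimension $d=(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2$, the mixture is the null limit if and only if $(\log n)^2\ll d\ll n^2$. In this range the statistic is asymptotically a function of the linear global test statistic. It tends to zero if $d\gg n^2$ and to infinity if $d\ll(\log n)^2$.

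Two further results hold when the covariates are independent of the expression levels. At $d\asymp(\log n)^2$ we obtain an explicit limit, which contains Hartigan's process for normal mixtures as a special case. Where the mixture is valid, the REML estimate of the error variance under the null hypothesis is exactly zero with a limiting probability above $1/2$, which we compute.

**Keywords:** Boundary problem; Gaussian random process; High dimension; Kernel machine; Pathway analysis; Restricted maximum likelihood

## 1. Introduction

Kernel machine regression relates a clinical outcome to all genes of a pathway at once. Liu et al. (2007) expressed it as a mixed model in which the pathway effect has variance $\tau$ and correlation $\exp(-\|z-z'\|^2/\rho)$. They estimated $\tau$, $\rho$ and the error variance $\sigma^2$ by restricted maximum likelihood (REML). Kim et al. (2013) proposed the corresponding likelihood ratio statistic $D$ for testing $\tau=0$. Noting that $\rho$ is then inestimable, they removed it from the parameter vector and obtained the limit $0.5\chi_0^2+0.5\chi_1^2$ of Self and Liang (1987).

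There are two reasons to doubt this limit. Even for a known kernel matrix, the null distribution depends on its eigenvalues (Crainiceanu and Ruppert, 2004). In addition, maximizing over a parameter that is absent under the null hypothesis usually gives the supremum of a random process (Davies, 1977; Andrews, 2001), which can be infinite over an unbounded range (Hartigan, 1985). Brazzale and Mameli (2022) review both problems. Nevertheless, Kim et al. reported nearly nominal sizes, including with 60 subjects and 200 genes. We ask whether a large number of genes can make the mixture correct, and how many are needed.

Existing results do not settle this. Liu et al. (2008) applied Davies' bound to a score statistic over a bounded interval of $\rho$. In high dimension, kernel matrices and kernel tests often behave like their linear counterparts (El Karoui, 2010; Han and Shen, 2021; Yan and Zhang, 2022), but in those results the order of the scale is prescribed. Qaqish et al. (2026) gave a sharp theory for joint likelihood estimation of $(\tau,\rho,\sigma^2)$. It concerns fixed dimension and a compact subset of $(0,\infty)^3$, so it excludes the null hypothesis. We know of no earlier limit law for $D$ in growing dimension with $\rho$ unrestricted.

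Under conditions C1–C3 of Section 2, we show that the mixture is correct exactly when the effective dimension $d$ satisfies $(\log n)^2\ll d\ll n^2$. The explanation is the constraint $\sigma^2\ge0$. The scores for different values of $\rho$ do form a nondegenerate process. But at scales where the score differs from the linear one, the kernel matrix is within about $ne^{-c\sqrt d}$ of the identity. When $\sqrt d\gg\log n$, the likelihood could profit from these scales only through a negative error variance. With covariates independent of the genes, we also find the limit at the critical dimension and show that the constraint is active with high frequency.

Section 2 gives the model and a change of parameters. Section 3 describes the restricted likelihood in large samples. Section 4 treats the test, Section 5 treats the estimators, and Section 6 discusses limitations. Proofs are in Appendix A.

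## 2. Semiparametric regression

The model is

$$Y=X\beta+\mathbf r(Z)+\epsilon,\qquad \mathbf r(Z)\sim N(0,\tau\mathbf K),\qquad \mathbf K_{ij}=\exp(-\|z_i-z_j\|^2/\rho),$$

where $Z=[z_1,\dots,z_n]$ is the $p\times n$ expression matrix. With $l$ denoting the restricted log likelihood,

$$D=2\sup_{\tau\ge0,\ \rho>0,\ \sigma^2>0}l-2\sup_{\tau=0,\ \sigma^2>0}l .$$

Probabilities are computed under $H_0:\tau=0$, and limits are taken as $n\to\infty$. The dimension $p$ and the covariance matrix $\Gamma$ of $z_i$ depend on $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order.

- **C1.** $z_i=Ez_i+O\operatorname{diag}(\gamma_1,\dots,\gamma_p)^{1/2}x_i$ with $O$ orthogonal. The $x_{ik}$ are i.i.d. from a fixed law with mean 0, variance 1 and all moments finite. We put $\kappa=\operatorname{var}(x_{11}^2)$.
- **C2.** $\|\Gamma\|/\|\Gamma\|_F\to0$.
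- **C3.** $X$ is $n\times q$ of fixed rank $q$ and contains an intercept. The error $\epsilon\sim N(0,\sigma^2I)$ is independent of $(X,Z)$.
- **C4.** $X$ is independent of $Z$.

Conditions C1–C3 are assumed throughout, and C4 only where stated. C1 covers Gaussian vectors with any covariance ($\kappa=2$), as well as i.i.d. genes. The effective dimension

$$d=(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2,\qquad a=\sqrt d,$$

equals $p$ for i.i.d. genes. C2 implies $a\to\infty$.

The statistic $D$ is unchanged by a common shift, rotation or rescaling of the $z_i$. We therefore take $z_{ik}=\gamma_k^{1/2}x_{ik}$ with $\sum\gamma_k^2=1$, so that $\sum\gamma_k=a$. Put $t=2/\rho$, which is $2\|\Gamma\|_F/\rho$ in the original units, and define

$$S(z,z')=a-\tfrac12\|z-z'\|^2,\qquad g_t=(e^{tS}-1)/t,\qquad g_0=S.$$

Let $G_t$ have off-diagonal entries $g_t(z_i,z_j)$ and zero diagonal. Then

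$$\mathbf K=\mathbf K_t=(1-e^{-at})I+e^{-at}(\mathbf 1\mathbf 1^T+tG_t).$$

Let $m=n-q$, and let the $m$ columns of $Q$ be an orthonormal basis for the orthogonal complement of the columns of $X$. Set $C_t=Q^TG_tQ/n$. Since $Q^T\mathbf 1=0$, the model covariance of $Q^TY$ is proportional to

$$\Sigma=I+uC_t,\qquad u=\frac{\tau nte^{-at}}{\sigma^2+\tau(1-e^{-at})}.$$

The closure of the set of attainable pairs is

$$\Theta_n=\{(t,u):t\ge0,\ 0\le u\le u_n(t)\},\qquad u_n(t)=\frac{nt}{e^{at}-1},\quad u_n(0)=\frac na. \tag{1}$$

The function $u_n$ is decreasing. The edge $u=0$ corresponds to $\tau=0$, and the edge $u=u_n(t)$ to $\sigma^2=0$. The edge $t=0$ corresponds to $\rho=\infty$. It is the linear kernel model, because $nC_0=Q^TZ^TZQ-aI$.

Up to a constant, $l$ is the log density of $Q^TY$ (Harville, 1974). Let $w=Q^TY/\sigma\sim N(0,I_m)$. Maximizing over the proportionality constant gives

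$$D=\sup_{\Theta_n}\ell,\qquad \ell(t,u)=-\log\det\Sigma-m\log\frac{w^T\Sigma^{-1}w}{w^Tw}, \tag{2}$$

with $\ell=-\infty$ where $\Sigma$ is singular. The expression in (2) does not change when $\Sigma$ is multiplied by a positive number.

## 3. Asymptotic properties

Put $b=\kappa/4$ and $\mu_t=e^{(b+1/2)t^2}$. Define

$$R(t,s)=e^{2bts}\,\frac{e^{ts}-1}{ts},\qquad V(t,s)=\frac{e^{bts}-1}{ts},$$

extended by continuity to $ts=0$. Both are entire functions of $ts$ with nonnegative Taylor coefficients. Hence there are independent centred Gaussian processes $U$ and $W$, given by random power series, with covariances $R$ and $V$. The limiting log likelihood ratio is built from

$$\Lambda(t,u)=\sqrt2\,uU(t)-\frac{u^2}2R(t,t)+\frac{utW(t)^2}{1+utV(t,t)}-\log\{1+utV(t,t)\}. \tag{3}$$

The first two terms come from many small eigenvalues of $C_t$. The last two come from a single eigenvalue, caused by the variation of $\|z_i\|$ between subjects. Lemma 1 makes this precise. In this section $T>0$ is fixed.

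**Lemma 1.**

(a) $\sup_{t\le T}\{|\operatorname{tr}C_t|+\max_{0\le j\le4}\|\partial_t^jC_t\|_F\}=O_p(1)$.

(b) There is a decomposition $C_t=ty_ty_t^T+N_t$ such that, for fixed $t,s\ge0$,

$$\|N_t\|\to_p0,\qquad \operatorname{tr}(N_tN_s)\to_p\mu_t\mu_sR(t,s),\qquad \|y_t\|^2\le\mu_tV(t,t)+o_p(1).$$

Under C4, $y_t^Ty_s\to_p(\mu_t\mu_s)^{1/2}V(t,s)$.

(c) With probability tending to one, $C_t\succeq-n^{-1/25}I$ for all $t\le T$.

The proof is in Appendix A.1. By (c), with probability tending to one, formula (2) defines a smooth function on any fixed rectangle $[0,T]\times[0,M]$, whether or not the rectangle lies in $\Theta_n$. Write

$$U_n(t)=\frac{w^TN_tw-\operatorname{tr}N_t}{\sqrt2\,\mu_t},\qquad W_n(t)=\frac{y_t^Tw}{\sqrt{\mu_t}},\qquad V_n(t)=\frac{\|y_t\|^2}{\mu_t}.$$

**Lemma 2.** For every $M$, the functions $\ell$ are tight in $C^2([0,T]\times[0,M])$. For fixed $(t,u)$,

$$\ell(t,u/\mu_t)=\sqrt2\,uU_n(t)-\frac{u^2}2R(t,t)+\frac{utW_n(t)^2}{1+utV_n(t)}-\log\{1+utV_n(t)\}+o_p(1). \tag{4}$$

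The finite-dimensional laws of $U_n(\cdot)$ converge to those of $U$. Under C4, $\ell$ converges in law in $C^2([0,T]\times[0,M])$ to $\tilde\Lambda(t,u)=\Lambda(t,\mu_tu)$.

The proof is in Appendix A.2. The main difficulty lies outside the rectangle, since $\Theta_n$ is unbounded and can contain arbitrarily ill-conditioned matrices.

**Lemma 3.**

(a) Whatever the relative sizes of $n$ and $d$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{\ell(t,u)\ge0\text{ for some }(t,u)\in\Theta_n\text{ with }t\le T,\ u\ge M\}=0.$$

(b) If $n^2e^{-aT}\to0$, then $\sup\{|\ell(t,u)|:(t,u)\in\Theta_n,\ t\ge T\}=O_p(n^2e^{-aT})$.

The proof is in Appendix A.3.

## 4. Test for the pathway effect

### 4.1. Range of validity of the mixture

Let $C^\circ$ be the traceless part of $Q^TZ^TZQ$. The statistic

$$U_{\rm lin}=\frac{m\,w^TC^\circ w}{\sqrt2\,\|C^\circ\|_F\,w^Tw}$$

can be computed from the data. It is a standardized form of the global test of Goeman et al. (2004). Lemmas 1 and 2 give $U_{\rm lin}=U_n(0)+o_p(1)\Rightarrow N(0,1)$.

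**Theorem 1.** Under C1–C3,

$$D\Rightarrow0.5\chi_0^2+0.5\chi_1^2\quad\text{if and only if}\quad \frac{(\log n)^2}{d}\to0\ \text{ and }\ \frac d{n^2}\to0. \tag{5}$$

More precisely:

(i) If both ratios in (5) tend to zero, then $D=(U_{\rm lin})_+^2+o_p(1)$.

(ii) If $n/\sqrt d\to c\in[0,\infty)$, then $D=(U_{\rm lin})_+^2-(U_{\rm lin}-c/\sqrt2)_+^2+o_p(1)$.

(iii) If $\liminf\log n/\sqrt d>0$, then $\liminf P(D>x)>0.5P(\chi_1^2>x)$ for every $x>0$.

(iv) If $\log n/\sqrt d\to\infty$, then $D\to_p\infty$.

The proof is in Appendix A.4.

By (ii), too many genes can only make the test conservative. By (iii), too few make it liberal at every level below $1/2$. The expansion in (i) persists under any contiguous sequence of alternatives. Thus, whenever the mixture is valid, the Gaussian kernel test has the same local power as the linear global test.

The lower threshold disappears if small scales are excluded.

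**Corollary 1.** Assume C1–C3 and $d/n^2\to0$. Restrict the maximization to $\rho\ge\rho_n$, where $\rho_n/\|\Gamma\|_F\to\infty$ in the original units. Then the resulting statistic equals $(U_{\rm lin})_+^2+o_p(1)$.

For example, $\rho_n$ may be any fixed positive multiple of $E\|z_1-z_2\|^2=2\operatorname{tr}\Gamma$.

### 4.2. The critical dimension

**Theorem 2.** Under C1–C4, if $\log n/\sqrt d\to L\in(0,\infty)$, then

$$D\Rightarrow\max_{0\le t\le L}\ \max_{u\ge0}\Lambda(t,u).$$

The proof is in Appendix A.4. The limit depends on the design only through $L$ and $\kappa$, and it can be simulated from the power series for $U$ and $W$.

If $\kappa=0$, that is, $x_{ik}=\pm1$, then $W=0$ and the limit is

$$\sup_{0<t\le L}\frac{H(t)_+^2}{e^{t^2}-1},\qquad \operatorname{cov}\{H(t),H(s)\}=e^{ts}-1,$$

where $H(t)=tU(t)$. This is the score process found by Hartigan (1985) for testing $N(0,1)$ against $(1-\varepsilon)N(0,1)+\varepsilon N(t,1)$. Here the range $[0,L]$ is produced by the constraint $\sigma^2\ge0$.

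## 5. REML estimators under the null hypothesis

In regular boundary problems, the component $0.5\chi^2_0$ arises because $\hat\tau=0$ in half of the samples. That is not what happens here. We call any maximizer of $\ell$ over $\Theta_n$ a REML estimate.

**Theorem 3.** Assume C1–C4, $(\log n)^2/d\to0$ and $d/n^2\to0$. With probability tending to one, $D>0$, REML estimates exist, and one of the following holds:

(A) every REML estimate has $\hat\sigma^2=0$, $\hat\tau>0$ and $0<\hat\rho<\infty$;

(B) every REML estimate is a linear kernel fit ($\hat\rho=\infty$) with $\hat\sigma^2>0$.

Moreover, for independent standard normal variables $\xi_1$ and $\xi_2$,

$$P(\mathrm A)\to\frac{1+\pi_\kappa}2,\qquad \pi_\kappa=P\Big\{\sqrt{1+\kappa}\,\xi_1+\frac\kappa4(\xi_2^2-1)>0\Big\}.$$

In particular, $P(\mathrm A)\to3/4$ when $\kappa=0$.

The proof is in Appendix A.5. In case (A) the smoothing parameter $\hat\sigma^2/\hat\tau$ is zero, so the fit interpolates an outcome that is unrelated to the genes. The term $1/2$ comes from samples with $U_{\rm lin}<0$, where $D$ is positive but tends to zero. The term $\pi_\kappa/2$ comes from samples in which $D$ is of order one.

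## 6. Discussion

Under C1–C3, the calibration proposed by Kim et al. (2013) is asymptotically correct over a wide and exactly delimited range of dimensions, although $\rho$ is estimated without restriction. Its validity and its local equivalence to a linear test have the same cause: the admissible set (1) collapses onto the two axes. Theorem 3 shows that a correctly calibrated test does not make $\hat\tau/(\hat\tau+\hat\sigma^2)$ a meaningful proportion of explained variance.

Our results are asymptotic, and we have not studied their finite-sample accuracy. Condition C2 excludes pathways of fixed size and pathways driven by a dominant factor. We have not determined the rate of divergence in Theorem 1(iv), and the proofs use normality of the errors.

## Appendix A. Technical complements

An unsubscripted $C$ denotes a constant that does not depend on $n$. "Bounded in $L^k$" means bounded uniformly in $n$. The *matrix of a kernel* $h$ has off-diagonal entries $h(z_i,z_j)$ and zero diagonal.

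### A.1. Proof of Lemma 1

Put $\alpha(z)=(a-\|z\|^2)/2$, so that $S=\alpha(z)+\alpha(z')+z^Tz'$. Both $S$ and $2\alpha$ have the form $\sum_k\gamma_k(1-\eta_k)$, with i.i.d. $\eta_k\ge0$ of mean one and all moments finite. By Rosenthal's inequality they are bounded in every $L^k$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$E\exp\Big\{x\sum_k\gamma_k(1-\eta_k)\Big\}\le\exp(x^2E\eta_1^2/2),\qquad x\ge0. \tag{A.1}$$

**(a)** We have $g_t=\int_0^1Se^{xtS}dx$. Hence $\sup_{t\le T}|\partial_t^jg_t|\le|S|^{j+1}(1+e^{TS})$, which is bounded in every $L^k$. This gives the Frobenius bounds for $G_t/n$, and so for $C_t$. Since $\operatorname{tr}G_t=0$,

$$|\operatorname{tr}C_t|=|\operatorname{tr}\{G_t(I-QQ^T)\}|/n\le\sqrt q\,\|G_t\|_F/n.$$

**(b)** For $t>0$ define

$$e_t(z,z')=e^{t\alpha(z)+t\alpha(z')}\,\frac{e^{tz^Tz'}-e^{t^2/2}}t,\qquad v_t(z)=e^{t^2/4}\,\frac{e^{t\alpha(z)}-Ee^{t\alpha}}t.$$

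Let $e_0=z^Tz'$ and $v_0=\alpha$. Then

$$g_t(z,z')=e_t(z,z')+tv_t(z)v_t(z')+f_t(z)+f_t(z')$$

for a function $f_t$. For fixed $t$, all these terms are bounded in every $L^k$ by the bounds above.

Let $\mathbf v_t=(v_t(z_i))_{i\le n}$ and $y_t=Q^T\mathbf v_t/\sqrt n$, and let $\tilde N_t$ be the matrix of $e_t/n$. Because $Q^T\mathbf 1=0$,

$$N_t:=C_t-ty_ty_t^T=Q^T\tilde N_tQ-n^{-1}Q^T\operatorname{diag}\{tv_t(z_i)^2+2f_t(z_i)\}Q.$$

The last term has Frobenius norm $O_p(n^{-1/2})$.

Consider the variables $\alpha(z_i)$, $i\le4$, and $z_i^Tz_j$, $i<j\le4$. They are uncorrelated. Together they form a sum over $k$ of i.i.d. centred vectors with weights $\gamma_k$, and $\max\gamma_k\to0$. By Lindeberg's theorem they converge jointly to independent normal variables, with variances $b$ and 1 respectively.

By uniform integrability, the following limits can be computed in the normal model:

$$Ee_te_s\to e^{b(t+s)^2}e^{(t^2+s^2)/2}\frac{e^{ts}-1}{ts}=\mu_t\mu_sR(t,s),\qquad Ev_tv_s\to(\mu_t\mu_s)^{1/2}V(t,s),$$

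$$E\,e_t(z_1,z_2)e_t(z_2,z_3)e_t(z_3,z_4)e_t(z_4,z_1)\to0.$$

The last limit holds because, in the normal model, the four factors are independent and centred given the $\alpha$'s.

In $E\operatorname{tr}\tilde N_t^4$, the terms with a repeated index contribute $O(1/n)$. Therefore $\|\tilde N_t\|\to_p0$. The averages $\operatorname{tr}(\tilde N_t\tilde N_s)$ and $\mathbf v_t^T\mathbf v_s/n$ have variances $O(1/n)$, so they converge to the first two limits.

The matrix $\tilde N_t-QQ^T\tilde N_tQQ^T$ has rank at most $2q$ and norm at most $2\|\tilde N_t\|$, so its Frobenius norm is $o_p(1)$. This proves the claims about $N_t$. Also $\|y_t\|^2\le\|\mathbf v_t\|^2/n$. Under C4, $E\|(I-QQ^T)\mathbf v_t\|^2=qEv_t^2=O(1)$, which gives the limit of $y_t^Ty_s$.

**(c)** We split the spectrum of an integral operator, in the spirit of Koltchinskii and Giné (2000). Fix $t\le T$. The constants below are uniform in $t$.

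Write $g_t=h+f(z)+f(z')$, where $h$ is centred in each argument. Both $h$ and $f$ are bounded in $L^4$. The integral operator $\mathcal T$ with kernel $h$, on $L^2$ of the law of $z$, is positive semidefinite. Indeed, $h$ is the doubly centred version of a positive multiple of the Gaussian kernel, or of the linear kernel when $t=0$.

Put $\eta=n^{-1/6}$ and $\psi(z)=\|h(z,\cdot)\|_{L^2}^2$, so that $E\psi^2\le C$. Define

$$h_1(z,z')=\langle h(z,\cdot),(\mathcal T+\eta)^{-1}h(z',\cdot)\rangle,\qquad h_2=h-h_1,$$

with matrices $H_1$ and $H_2$. The kernel $h_1$ is a Gram kernel, and $|h_1(z,z')|\le\{\psi(z)\psi(z')\}^{1/2}/\eta$. Hence

$$H_1\succeq-\eta^{-1}\max_i\psi(z_i)\,I,\qquad Eh_2^4\le C\eta^{-4}.$$

The operator of $h_2$ is $\eta\mathcal T(\mathcal T+\eta)^{-1}$. The trace of its fourth power is at most $\eta^2Eh^2$. Separating distinct from repeated indices, we obtain

$$E\operatorname{tr}(H_2/n)^4\le C(\eta^2+n^{-1}\eta^{-4})\le Cn^{-1/3}.$$

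Now $nC_t=Q^T[H_1+H_2-2\operatorname{diag}\{f(z_i)\}]Q$. The variables $\max_i\psi(z_i)$ and $\max_i|f(z_i)|$ have means $O(\sqrt n)$. Thus $\phi(t)=\{-\lambda_{\min}(C_t)\}_+$ satisfies $E\phi(t)\le Cn^{-1/12}$.

By (a), $\phi$ has a Lipschitz constant $B_n=O_p(1)$. Its maximum $\phi^*$ on $[0,T]$ satisfies

$$\tfrac14\phi^*\min(\phi^*/B_n,T)\le\int_0^T\phi=O_p(n^{-1/12}).$$

Hence $\phi^*=O_p(n^{-1/24})$. ∎

**A regular set of designs.** For $B,\varepsilon>0$, let $\mathcal E$ be the event that the following hold for all $t\le T$:

- (E1) $|\operatorname{tr}C_t|\le B$, and $\|\partial_t^jC_t\|_F\le B$ for $0\le j\le4$.
- (E2) $C_t\succeq-n^{-1/25}I$.
- (E3) After one eigenvalue of largest modulus is removed, the remaining eigenvalues $\lambda_i$ of $C_t$ satisfy $|\lambda_i|\le\varepsilon$ and $\min_{x\in\mathbb R}\sum(\lambda_i-x)^2\ge1/2$.

For every $\varepsilon>0$,

$$\lim_{B\to\infty}\liminf_nP(\mathcal E)=1. \tag{A.2}$$

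Only (E3) needs an argument. Interlacing of singular values under a rank-one perturbation gives

$$\max|\lambda_i|\le\|N_t\|=o_p(1),\qquad\sum\lambda_i^2\ge\|N_t\|_F^2-2\|N_t\|^2\ge1-o_p(1).$$

Both $\max|\lambda_i|$ and $(\sum\lambda_i^2)^{1/2}$ are distances from $C_t$ to the matrices of rank at most one. Under (E1) they are $B$-Lipschitz in $t$, so a finite net makes the bounds uniform. Finally $|\sum\lambda_i|\le2B$, so subtracting $x$ lowers the sum of squares by at most $4B^2/(m-1)$.

In what follows, $E_w$ and $P_w$ are conditional on $(X,Z)$, and $\bar u=n^{1/25}/2$.

### A.2. Proof of Lemma 2

We first show that there is an absolute constant $\nu_0$ with the following property. On $\mathcal E$, for large $n$, $t\le T$ and $0\le u\le\bar u$, every partial derivative $\partial\ell$ of order one to four satisfies

$$E_w|\partial\ell|^4\le C(1+u)^{\nu_0}. \tag{A.3}$$

Call a quantity *controlled* if it is at most $C$ times an absolute power of $1+u$. Let $P=\Sigma^{-1}$ and $F=I-P=uC_tP$. By (E2), $\|P\|\le2$. By (E1), $F$ and its derivatives up to order four have controlled Frobenius norms.

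Put $\omega=w^Tw/m$ and $\zeta=w^TFw/\omega$. Then

$$\ell=[\operatorname{tr}F-\log\det\Sigma]+[\zeta-\operatorname{tr}F]+[-m\log(1-\zeta/m)-\zeta]. \tag{A.4}$$

We treat the three brackets in turn, using a dot for a first derivative.

The first bracket has derivative $-\operatorname{tr}(FP\dot\Sigma)$. This and its further derivatives are sums of traces in which two factors have controlled Frobenius norms and the others have controlled operator norms.

The second bracket equals $w^TF^\circ w/\omega$, where $F^\circ$ is the traceless part of $F$. A traceless Gaussian quadratic form has $L^k$ norm at most $C_k$ times the Frobenius norm of its matrix. Also $1/\omega$ is bounded in $L^k$ for large $m$. Hence this bracket and its derivatives have controlled $L^k$ norms for each fixed $k$. The same follows for $\zeta/\sqrt m$, since a trace is at most $\sqrt m$ times the Frobenius norm.

The third bracket has derivative $(\zeta/\sqrt m)(\dot\zeta/\sqrt m)/(1-\zeta/m)$, and

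$$1-\zeta/m=w^TPw/w^Tw\ge(1+Bu)^{-1}.$$

Further differentiation and Hölder's inequality complete the proof of (A.3).

Since $\ell(t,0)=0$, (A.2) and (A.3) bound $\ell$ in probability in the Sobolev space $W^{4,2}$ of the rectangle. This space embeds compactly in $C^2$, which proves tightness.

Now fix $(t,u)$. We have $\operatorname{tr}F=u\operatorname{tr}C_t-u^2\operatorname{tr}(C_t^2P)=O_p(1)$, so $\zeta=O_p(1)$. Then (A.4) gives

$$\ell=w^TFw-\log\det\Sigma+o_p(1).$$

Let $P_0=(I+uN_t)^{-1}$. By the formulas for a rank-one update, $w^TFw-\log\det\Sigma$ equals

$$w^T(I-P_0)w+\log\det P_0+\frac{ut(y_t^TP_0w)^2}{1+ut\,y_t^TP_0y_t}-\log(1+ut\,y_t^TP_0y_t).$$

Since $\|N_t\|=o_p(1)$ and $\|N_t\|_F=O_p(1)$,

$$w^T(I-P_0)w=uw^TN_tw-u^2\|N_t\|_F^2+o_p(1),$$

$$\log\det P_0=-u\operatorname{tr}N_t+\tfrac12u^2\|N_t\|_F^2+o_p(1).$$

In the other two terms, $P_0$ may be replaced by $I$. This proves (4).

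Finally, let $N$ be a fixed linear combination of finitely many $N_t$, and let $y$ be one of finitely many $y_t$. Then

$$E_we^{i(w^TNw-\operatorname{tr}N+y^Tw)}=\frac{\exp\{-i\operatorname{tr}N-\frac12y^T(I-2iN)^{-1}y\}}{\det(I-2iN)^{1/2}}=e^{-\|N\|_F^2-\|y\|^2/2}+o_p(1).$$

Lemma 1(b) now gives the finite-dimensional convergence of $U_n$, and under C4 that of $(U_n,W_n)$. Together with (4) and tightness, this completes the proof. ∎

### A.3. Proof of Lemma 3

For part (a) we combine an affinity bound with a maximal inequality. This approach goes back to Ibragimov and Has'minskii (1981) and is also used by Qaqish et al. (2026). Nearly singular matrices need the separate argument of Step 3.

**Step 1: an affinity bound.** For every $\nu>0$ there is an $\varepsilon>0$ such that, on $\mathcal E$ and for large $n$,

$$E_we^{\ell(t,u)/4}\le C(1+u)^{-\nu}\lambda_{\min}(\Sigma)^{1/32} \tag{A.5}$$

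whenever $t\le T$, $0<u\le\max(\bar u,n/a)$ and $\Sigma$ is positive definite.

To prove this, let $s_1,\dots,s_m$ be the eigenvalues of $\Sigma$. The length and direction of $w$ are independent, so

$$E_we^{\ell/4}=(\det\Sigma)^{-1/4}\,\frac{E_w(w^T\Sigma^{-1}w)^{-m/4}}{E_w(w^Tw)^{-m/4}}.$$

In both expectations, use the fact that $v^{-m/4}$ is proportional to $\int_{\mathbb R}\exp(mx/4-ve^x/2)\,dx$. This gives

$$E_we^{\ell/4}=\frac{\int e^{-\Psi(x)/4}dx}{\int\cosh(x/2)^{-m/2}dx},$$

where, with $c=e^x$,

$$\Psi(x)=\sum_i\log\cosh^2\frac{x-\log s_i}2=\sum_i\log\Big\{1+\frac{(s_i-c)^2}{4s_ic}\Big\}.$$

By Hölder's inequality, $\int e^{-\Psi/8}\le\int\cosh(x/2)^{-m/4}dx$. Both integrals of powers of $\cosh$ have order $m^{-1/2}$. Hence

$$E_we^{\ell/4}\le Ce^{-\inf\Psi/8}. \tag{A.6}$$

We bound $\Psi$ from below in two ways. By (E1) and $a\to\infty$, the mean of the $s_i$ lies in $[1/2,2]$ for large $n$.

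First, the $i$th term is at least $\log\{\max(s_i/c,c/s_i)/4\}$. Applying this to the largest and smallest eigenvalues gives

$$\Psi\ge-\tfrac12\log\lambda_{\min}(\Sigma)-C. \tag{A.7}$$

Second, we claim that

$$\Psi\ge16\nu\log(1+u)-C. \tag{A.8}$$

At least half of the $s_i$ are at most 4. So if $c\ge8$, then $\Psi\ge(m/2)\log(9/8)$, which suffices because $u\le n$.

If $c<8$, then $4s_ic\le32(8+|s_i-c|)$. The $i$th term is therefore at least $c_1\log\{1+(s_i-c)^2\}$ for an absolute $c_1>0$. Let $\lambda$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $(c-1)/u$. Keeping only the eigenvalues in (E3) and using concavity of the logarithm,

$$\Psi\ge c_1\sum\log\{1+u^2(\lambda_i-\lambda)^2\}\ge\frac{c_1}{8\varepsilon^2}\log(1+4\varepsilon^2u^2).$$

This gives (A.8) for small $\varepsilon$. Inserting the average of (A.7) and (A.8) into (A.6) proves (A.5).

From now on take $\nu=\max(150,\nu_0+4)$ and work on $\mathcal E$.

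**Step 2: the range $M\le u\le\bar u-1$.** We may take $M$ to be an integer. Let $\phi=e^{\ell/8}$. On each rectangle $[0,T]\times[k,k+1]$ with $k+1\le\bar u$,

$$\sup\phi\le C\iint(\phi+|\partial_t\phi|+|\partial_u\phi|+|\partial_t\partial_u\phi|).$$

The Cauchy–Schwarz inequality, (A.3) and (A.5) give

$$E_w\sup\phi\le C(1+k)^{(\nu_0-\nu)/2}\le C(1+k)^{-2}.$$

By Markov's inequality and summation over $k\ge M$, the probability that $\ell\ge0$ somewhere in this range is at most $C/M$.

**Step 3: the range $u\ge\bar u-1$.** Here $\lambda_{\min}(\Sigma)\le2$, and singular matrices can be ignored. For $j\ge0$, let $\Theta^j$ consist of the points of $\Theta_n$ with

$$t\le T,\qquad u\ge\bar u-1,\qquad 2^{-j}<\lambda_{\min}(\Sigma)\le2^{1-j}.$$

We will partition $\Theta^j$, without reference to $w$, into at most $Cn^5(j+1)^2$ cells. Any two matrices $\Sigma,\Sigma'$ from one cell will satisfy

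$$\Sigma\preceq c\Sigma'\preceq(1+C/n)\Sigma\quad\text{for some }c>0. \tag{A.9}$$

The constants do not depend on $j$.

Suppose that $n$ is large and $\Theta^j$ is nonempty. Its points have $1\le u\le u_n(t)\le n/a$. Hence $a\le n$, and $t$ lies in the interval $[0,t_1]=\{t\le T:u_n(t)\ge1\}$. On this interval put

$$A_t=C_t+I/u_n(t),\qquad 0\preceq A_t\preceq(B+1)I.$$

For $t>0$ we have $A_t=e^{at}Q^T\mathbf K_tQ/(nt)$. The $n$ points $z_i$ can be embedded isometrically in $\mathbb R^n$. For $v\in\mathbb R^n$, Fourier inversion then gives

$$t^{n/2}\,v^T\mathbf K_tv=(2\pi)^{-n/2}\int_{\mathbb R^n}\Big|\sum_kv_ke^{i\xi^Tz_k}\Big|^2e^{-\|\xi\|^2/(2t)}d\xi.$$

The right side increases with $t$. Consequently $t^nA_t$ is nondecreasing in the order $\preceq$.

Put $\delta=2^{-j}/n$. On $\Theta^j$,

$$\Sigma/u=A_t+\eta I\succeq\delta I,\qquad \eta=1/u-1/u_n(t)\in[0,1].$$

Round $\eta$ up to the nearest number $\bar\eta$ of the form $(\delta/n)(1+1/n)^k$, with $k\ge0$ an integer. There are at most $Cn\log(n/\delta)$ possible values. Since $\bar\eta-\eta\le\max(\delta,\eta)/n$,

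$$A_t+\eta I\preceq A_t+\bar\eta I\preceq(1+1/n)(A_t+\eta I).$$

For each value of $\bar\eta$, we divide $[0,t_1]$ into intervals. Let $t_0=\min(\delta/n^2,t_1)$.

*The interval $[0,t_0]$.* Here $at\le1$, so $0\le1/u_n(t)-1/u_n(0)\le a^2t/n\le nt$. Any two of the matrices $A_t$ therefore differ in norm by at most $(B+n)t_0\le2\delta/n$. Since $A_t+\bar\eta I\succeq\delta I$ on $\Theta^j$, this gives (A.9).

*The interval $[t_0,t_1]$.* The matrix $\tilde A_t=t^n(A_t+\bar\eta I)$ is continuous and nondecreasing. Its log determinant increases in total by at most

$$mn\log(t_1/t_0)+m\log\{(B+3)n/\delta\}\le Cn^2\log(n/\delta).$$

Divide the interval into at most $Cn^3\log(n/\delta)$ pieces, on each of which the increase is at most $1/n$. For $t\le t'$ in one piece, the eigenvalues of $\tilde A_t^{-1}\tilde A_{t'}$ are at least 1 and have product at most $e^{1/n}$. Thus $\tilde A_t\preceq\tilde A_{t'}\preceq e^{1/n}\tilde A_t$, which again gives (A.9).

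A cell is specified by $\bar\eta$ and an interval. The number of cells is at most $Cn^4\log^2(n/\delta)\le Cn^5(j+1)^2$, as claimed.

By (2) and (A.9), $\ell$ varies by at most $m\log(1+C/n)\le C$ within a cell, for every $w\neq0$. Apply (A.5) and Markov's inequality at one point of each cell. Then

$$P_w\Big\{\sup_{\cup_j\Theta^j}\ell\ge0\Big\}\le C\sum_{j\ge0}n^5(j+1)^2\,n^{-\nu/25}\,2^{-j/32}\le C/n.$$

Steps 2 and 3, together with (A.2), prove (a).

**Part (b).** For $t>0$, $\Sigma$ is proportional to $I+hQ^T(\mathbf K_t-I)Q$, where $h=\tau/(\tau+\sigma^2)\in[0,1]$. The entries of $\mathbf K_t-I$ are nonnegative and nonincreasing in $t$. By (A.1),

$$\sup_{t\ge T}\|\mathbf K_t-I\|\le\|\mathbf K_T-I\|_F=O_p(ne^{-aT}).$$

If all eigenvalues of a matrix lie within $x\le1/2$ of 1, the expression (2) for that matrix is at most $4mx$ in absolute value. This proves (b). ∎

### A.4. Proofs of Theorems 1 and 2 and Corollary 1

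Suppose first that $\log n/a\to L<\infty$, and fix $T>2L$. Then $n^2e^{-aT}\to0$. Let $\Theta_n^M=\Theta_n\cap([0,T]\times[0,M])$, and let $D^M$ be the maximum of $\ell$ over this set. Since $D^M\ge0$, Lemma 3 gives

$$\lim_{M\to\infty}\limsup_nP(|D-D^M|>x)=0\quad\text{for every }x>0. \tag{A.10}$$

For fixed $t>0$,

$$u_n(t)=\exp[a\{L-t+o(1)\}]. \tag{A.11}$$

Since $u_n$ is decreasing, (A.11) and $u_n(0)=n/a$ determine the limit of $\Theta_n^M$ in Hausdorff distance. By the tightness in Lemma 2, replacing $\Theta_n^M$ by its limit changes $D^M$ by $o_p(1)$.

**Theorem 2.** The limit set is $([0,L]\times[0,M])\cup([0,T]\times\{0\})$. By Lemma 2, $D^M$ converges in law to the maximum of $\tilde\Lambda$ over $[0,L]\times[0,M]$. Also $\Lambda(t,u)\to-\infty$ as $u\to\infty$, uniformly in $t\le L$. Letting $M\to\infty$ and using (A.10) proves the theorem, because the factor $\mu_t$ does not affect a maximum over all $u\ge0$.

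**Theorem 1(i) and (ii).** In both cases $L=0$ and $n/a\to c$, with $c=\infty$ in (i). The limit set is $(\{0\}\times[0,\min(c,M)])\cup([0,T]\times\{0\})$. By (4) and tightness,

$$\ell(0,u)=\sqrt2\,uU_{\rm lin}-u^2/2+o_p(1)$$

uniformly in $u\le M$. Hence $D=\max_{0\le u\le c}(\sqrt2\,uU_{\rm lin}-u^2/2)+o_p(1)$, which gives both formulas.

**Corollary 1.** The restriction confines $t$ to an interval shrinking to $\{0\}$. Only part (a) of Lemma 3 is then needed, and the limit set is $\{0\}\times[0,M]$. The preceding argument applies with no condition on $\log n/a$.

**Theorem 1(iii).** Fix $t$ with $0<t<\liminf\log n/a$. Then $u_n(0)\ge u_n(t)\to\infty$. By (4), up to $o_p(1)$, $D$ is at least as large as each of

$$2\sqrt x\,U_n(0)-x\qquad\text{and}\qquad\sqrt2\,U_n(t)-\tfrac12R(t,t)-\log\{1+tV(t,t)\}.$$

These bounds come from the points $(0,\sqrt{2x})$ and $(t,1/\mu_t)$. Thus, for a finite constant $x'$,

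$$\liminf P(D>x)\ge P\{U(0)>\sqrt x\}+P\{U(0)\le\sqrt x,\ U(t)>x'\}.$$

The first term equals $0.5P(\chi_1^2>x)$. The second is positive, because $R(0,0)=R(0,t)=1<R(t,t)$ makes the Gaussian pair nondegenerate.

**Theorem 1(iv).** Put $\bar U(t)=U(t)/R(t,t)^{1/2}$. For fixed $t$, the correlation of $\bar U(t)$ and $\bar U(s)$ tends to zero as $s\to\infty$. We can therefore choose any number of points in $[1,\infty)$ whose correlation matrix is arbitrarily close to the identity. This gives the first of the two facts

$$\sup_{t\ge1}\bar U(t)=\infty\ \text{ a.s.},\qquad\frac{tV(t,t)}{R(t,t)^{1/2}}=\frac{1-e^{-bt^2}}{(e^{t^2}-1)^{1/2}}\le1\quad(t\ge1). \tag{A.12}$$

The second is a direct calculation.

Now $u_n(t)\to\infty$ for every fixed $t$. Taking $u=R(t,t)^{-1/2}$ in (4) gives, for each fixed $t\ge1$,

$$D\ge\sqrt2\,U_n(t)/R(t,t)^{1/2}-\tfrac12-\log2-o_p(1).$$

Maximizing over large finite sets of $t$ and using (A.12) shows that $D\to_p\infty$.

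**The equivalence (5).** Sufficiency follows from (i). If the condition fails, then (ii) or (iii) applies along a subsequence. In case (ii) the limit is at most $U(0)_+^2$, and is strictly smaller with positive probability. In case (iii) the tail probabilities are too large. Neither case is compatible with the mixture. ∎

### A.5. Proof of Theorem 3

Differentiating (3) gives

$$J(t):=\partial_u\tilde\Lambda(t,0)=\mu_t\big[\sqrt2\,U(t)+t\{W(t)^2-V(t,t)\}\big],$$

$$\partial_t\tilde\Lambda(0,u)=u\Delta,\qquad\Delta=\sqrt2\,U'(0)+W(0)^2-b.$$

We have $R(t,s)=1+(2b+\frac12)ts+\cdots$ and $V(0,0)=b$. Hence $\Delta$ is independent of $U(0)$, has a continuous law, and satisfies $P(\Delta>0)=\pi_\kappa$.

We use Bulinskaya's lemma (see Azaïs and Wschebor, 2009, Chapter 1). It states that a process with $C^1$ paths on a compact interval, whose one-dimensional densities are uniformly bounded, almost surely has no zero at which its derivative also vanishes. It applies to $J$, because $U(t)$ is independent of $W$ and has variance at least 1.

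By (A.12), $J$ almost surely takes positive values. Thus, on $\{U(0)<0\}$, it has a first zero $t^*\in(0,\infty)$, and $J'(t^*)>0$.

Fix $T$ and $M$. By Lemma 2 and Skorokhod's representation, we may study the maximizers over $\Theta_n^M$ assuming that $\ell\to\tilde\Lambda$ in $C^2$ almost surely. The sets $\Theta_n^M$ converge to $(\{0\}\times[0,M])\cup([0,T]\times\{0\})$.

**Case 1: $0<\sqrt2\,U(0)<M$.** All maximizers converge to $(0,\sqrt2\,U(0))$, and $D^M\to U(0)^2>0$. Near this point and for large $n$, $\partial_t\ell$ has the sign of $\Delta$.

If $\Delta<0$, a maximizer must have $t=0$, since decreasing $t$ keeps a point in $\Theta_n^M$. It also has $u\le M<u_n(0)$. This is (B).

If $\Delta>0$, a maximizer must have $u=u_n(t)$, since otherwise $t$ could be increased. Then $t>0$, because $u_n(0)>M$. This is (A).

**Case 2: $U(0)<0$ and $2t^*<T$.** Choose $t'\in(t^*,1.5t^*)$ with $J(t')>0$. By (A.11) with $L=0$,

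$$D^M\ge\ell\{t',u_n(t')\}=u_n(t')\{J(t')+o(1)\}=e^{-a\{t'+o(1)\}}. \tag{A.13}$$

The derivative $\partial_u\tilde\Lambda$ is negative on the compact set $(\{0\}\times[0,M])\cup([0,0.9t^*]\times\{0\})$. For large $n$, it follows that $\partial_u\ell<0$, and hence $\ell\le0$, on the part of $\Theta_n^M$ with $t\le0.9t^*$. Every maximizer therefore has $t>0.9t^*$ and $0<u\le u_n(0.9t^*)$.

Suppose that a maximizer had $u<u_n(t)$. Then $\partial_u\ell(t,u)=0$. Since $\ell(t,0)=0$ and $\partial_u^2\ell$ is uniformly bounded, Taylor's formula would give

$$D^M=O\{u_n(0.9t^*)^2\}\le e^{-a\{1.8t^*+o(1)\}}.$$

This contradicts (A.13). Every maximizer thus lies on the edge $u=u_n(t)$, which is (A).

In both cases $D^M\ge e^{-0.8aT}$ for large $n$. These conclusions depend only on the restriction of $\ell$ to the rectangle, so their probabilities transfer to the original probability space.

By Lemma 3(b) and $\log n=o(a)$, the supremum of $\ell$ over $t\ge T$ is $o_p(e^{-0.8aT})$. By Lemma 3(a), $\ell<0$ on the part of $\Theta_n$ with $t\le T$ and $u\ge M$, outside an event whose limiting probability vanishes as $M\to\infty$. Apart from such events, the maximizers over $\Theta_n^M$ are exactly the REML estimates.

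The probability that Case 1 or Case 2 occurs tends to one as $M\to\infty$ and then $T\to\infty$. Therefore $P(D>0)\to1$, and

$$P(\mathrm A)\to P\{U(0)<0\}+P\{U(0)>0,\ \Delta>0\}=\frac{1+\pi_\kappa}2,\qquad P(\mathrm B)\to\frac{1-\pi_\kappa}2.\qquad∎$$
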